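# Solving the k-max assignment problem for all k in truly subcubic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the kth largest cost coefficient of a perfect matching for all k at once. For a bipartite graph with $n$ vertices and arbitrary costs we give a deterministic $O(n^{2.775})$ algorithm, whereas earlier methods need essentially cubic time on dense graphs. For complete bipartite graphs the bound is $O(n^{2.754})$. For complete graphs we obtain $O(n^{2.754})$ with high probability and $O(n^{2.876})$ deterministically. The algorithm is a bisection whose subproblems share matrix products, and the exponents use recent bounds for rectangular matrix multiplication.

*Keywords:* k-max objective, bottleneck assignment, matching, matrix multiplication

## 1. Introduction

We study the k-max objective of Gorski and Ruzika [1] when $k$ is not fixed in advance. Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$ and $E=\{e_1,\dots,e_N\}$, whose edge costs satisfy $c(e_1)\le\dots\le c(e_N)$. The feasible set $F$ consists of the perfect matchings of $G$. We assume $F\neq\emptyset$ and put $m=n/2$. Writing $k\text{-max}(S)$ for the kth largest cost in $S$, our problem is

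$$(\mathrm{ALL})\qquad\text{for every } k=1,\dots,m,\ \text{ find } S\in F \text{ minimizing } k\text{-max}(S).$$

If $G$ is bipartite, this is the k-max assignment problem for all $k$, and missing edges are forbidden pairs.

For a single $k$, the bisection of [1] solves $O(\log n)$ sum problems with binary costs. With almost-linear time flow algorithms [2] this takes $n^{2+o(1)}$ time in the bipartite case, so repeating it for every $k$ takes $n^{3+o(1)}$ time. If no pair is forbidden, (ALL) asks for a bottleneck matching of every cardinality. These can be found in $O(n^3)$ time by successive augmentations in the manner of [3]. To our knowledge, no bound $O(n^{3-\varepsilon})$ was known in either setting.

Several related problems have been studied. For persistence diagrams, the optimal value of the binary sum problem as a function of the threshold is the *bottleneck profile* of [4]. The sequence of minimum sum assignments of all cardinalities is computed in cubic time in [5]. Problem (ALL) also contains the task of finding the matching number after each insertion in a given sequence of edges. If the edges are revealed online, this cannot be done in $O(n^{3-\varepsilon})$ total time unless the online matrix-vector multiplication conjecture fails [6]. Faster algorithms exist when bipartite graphs grow by vertices rather than edges [7], and for approximate matchings when the updates are known in advance [8].

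The problem arises in the image registration model of [1], where the $k-1$ worst pairs of an assignment are discarded as outliers. The number of outliers is rarely known, and choosing it requires seeing how the optimum depends on $k$. We show that the complete answer can be computed in truly subcubic time, for any dissimilarity measure.

| Graph $G$ | Time for (ALL) | Type | Theorem |
|---|---|---|---|
| any bipartite graph | $O(n^{2.775})$ | deterministic | 4 |
| complete bipartite graph | $O(n^{2.754})$ | deterministic | 5 |
| complete graph | $O(n^{2.754})$ | with high probability | 5 |
| complete graph | $O(n^{2.876})$ | deterministic | 5 |

Costs are only compared, and all other operations are on words of $O(\log n)$ bits. The bounds are improvements for dense graphs. The exponents use the preprint [9], and the third row also uses [10]. In the bipartite cases, any truly subcubic algebraic matrix multiplication algorithm already gives a truly subcubic bound.

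The closest earlier technique is that of Liu [8], who uses matrix products to serve many approximate matching computations on similar graphs. Exact answers require long adaptive searches, and our task is to let these share products as well. We also use the splitting of sorted data into blocks [11], lazy updates of a matrix product [12], sums of squares as a test for mismatches [13], and restarts of the Hungarian method from a nearly optimal dual solution [14].

## 2. Algorithm

For $0\le t\le N$ let $G_t=(V,\{e_1,\dots,e_t\})$. As in [1], put $d_t(e_i)=0$ for $i\le t$ and $d_t(e_i)=1$ for $i>t$, and consider

$$(SP_t)\qquad f(t):=\min_{S\in F}\ \sum_{e\in S}d_t(e).$$

A *record* for $t$ consists of $f(t)$, an optimal solution $S_t$, and possibly $O(n)$ words of auxiliary data. The *gap* of an interval $(a,b]$ is $f(a)-f(b)$.

Algorithm 1 carries out the bisections for all $k$ together. An interval with a large gap is split by solving a sum problem from scratch. An interval with a small gap becomes a *job*: the record for its midpoint is to be derived from the records for its end points.

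**Algorithm 1** Simultaneous bisection

```
Input: a graph G with sorted edges, an integer g with 1 ≤ g ≤ n.
Output: an optimal solution for every k = 1, ..., m.
 1: Compute records for 0 and N from scratch; I ← {(0,N]}.
 2: while I contains an interval (a,b] with b − a > 1 do
 3:    for each such interval do
 4:       t ← ⌊(a+b)/2⌋
 5:       if f(a) − f(b) > g then compute a record for t from scratch
 6:       else create the job (a,t,b)
 7:    end for
 8:    Execute all new jobs jointly.
 9:    Replace each of these intervals by (a,t] and (t,b].
10:    Delete the intervals with gap 0 from I.
11: end while
12: for each (j−1,j] in I do return S_j for k = f(j−1).
```

**Theorem 1.** *Algorithm 1 solves (ALL) in at most $\lceil\log_2N\rceil$ iterations. In every iteration the gaps of the intervals in $I$ add up to $m$.*

**Proof.** We have $f(0)=m$, $f(N)=0$ and $0\le f(j-1)-f(j)\le1$. Hence for each $k$ there is a unique $j_k$ with $f(j_k-1)=k$ and $f(j_k)=k-1$. The kth largest edge index in $S$ is at most $j$ if and only if $d_j(S)<k$. So this index is at least $j_k$ for every $S\in F$, with equality for $S_{j_k}$. Since the costs are sorted, $S_{j_k}$ is optimal for $k$.

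The gap of an interval is the number of indices $j_k$ in it. We use the following invariant: the intervals in $I$ are disjoint, have positive gaps and contain all $j_k$, and records for their end points are known.

*Initialization.* Line 1 establishes the invariant.

*Maintenance.* Lines 5 and 8 supply the records for the new end points. Line 10 deletes exactly the intervals that contain no $j_k$.

*Termination.* After at most $\lceil\log_2N\rceil$ halvings all intervals have length one. They are then the intervals $(j_k-1,j_k]$, and line 12 returns $S_{j_k}$ for $k$. □

It remains to implement line 8. Fix an integer $p$ with $1\le p\le\sqrt n$ and let $L=\lceil N/p\rceil$. The *base* of an index $t<N$ is $s=L\lfloor t/L\rfloor$. There are at most $p$ bases, and $G_t$ consists of $G_s$ and fewer than $L$ further edges $e_{s+1},\dots,e_t$. We call these edges *explicit*.

A *search at $t$* is a procedure that fixes an order of $V$ when it starts and maintains, for every vertex $v$, a bit $x_v$ and a label $\lambda_v\in\{1,\dots,n\}$. It reads the explicit edges directly. It explores $H\in\{G_s,G\}$ by queries of the following kind.

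> $\mathrm{Next}(u,H)$: return the first vertex $v$ in the order with $uv\in H$, $x_v=1$ and $\lambda_v\ne\lambda_u$, or report that there is none.

A search may make $O(n)$ queries and $O(n\log n)$ updates of bits and labels. Apart from the answering of queries, it may take $O(n\log n+L)$ time. In Section 3 we verify the following property for each of our problems.

> **(W)** A job $(a,t,b)$ with gap $\gamma\ge1$ can be executed by at most $2\gamma$ consecutive searches at $t$ and $O(\gamma n)$ further operations.

Let $\mathrm{MM}(n_1,n_2,n_3)$ be the time needed to multiply an $n_1\times n_2$ by an $n_2\times n_3$ matrix with integer entries of $O(\log n)$ bits, including input and output. Put $h=\lceil n/p\rceil$ and $B=\lceil n/(gp)\rceil$, and define

$$R=\begin{cases}p\cdot\mathrm{MM}(n,h,3B)&\text{if all searches use the same order of }V,\\ \mathrm{MM}(n,n,3pB)&\text{otherwise.}\end{cases}$$

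**Lemma 2.** *A search can be carried out in $O(n^2/p)$ time plus $O(p\log n)$ table computations, called refreshes. Up to $B$ searches with the same base can be refreshed together in $O(R)$ time.*

**Proof.** Cut the order of the search into at most $p$ consecutive groups $J_\ell$ of at most $h$ vertices. Let $A$ be the adjacency matrix of $H$. A refresh stores copies $\bar x,\bar\lambda$ of the current bits and labels and computes, for both choices of $H$,

$$T_i(u,\ell)=\sum_{v\in J_\ell}A_{uv}\,\bar x_v\,\bar\lambda_v^{\,i}\qquad(i=0,1,2;\ \text{all } u \text{ and } \ell).$$

We refresh before the first query, and before any later query if more than $h$ updates have occurred since the last refresh. This gives $O(p\log n)$ refreshes. Moreover, at each query the set $D$ of vertices updated since the last refresh has at most $h$ elements.

To answer $\mathrm{Next}(u,H)$, consider

$$\varphi_\ell=\sum_{v\in J_\ell}A_{uv}\,x_v(\lambda_u-\lambda_v)^2 .$$

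All terms are nonnegative, so $\varphi_\ell>0$ if and only if $J_\ell$ contains a vertex satisfying the three conditions of the query. With $\lambda_u$ denoting the current label of $u$, we have

$$\begin{aligned}\varphi_\ell={}&\lambda_u^2\,T_0(u,\ell)-2\lambda_u T_1(u,\ell)+T_2(u,\ell)\\&+\sum_{v\in D\cap J_\ell}A_{uv}\big(x_v(\lambda_u-\lambda_v)^2-\bar x_v(\lambda_u-\bar\lambda_v)^2\big).\end{aligned}$$

Thus all $\varphi_\ell$ are obtained in $O(p+h)$ time. We then scan the first group with $\varphi_\ell>0$, if there is one, in $O(h)$ time. Since $p\le\sqrt n$, a query costs $O(n/p)$. The whole search costs $O(n^2/p+n\log n+L)=O(n^2/p)$.

Searches with the same base have the same two matrices $A$. The numbers $T_i(\cdot,\ell)$ form the product of $A$ with the vector that has entries $\bar x_v\bar\lambda_v^{\,i}$ on $J_\ell$ and zeros elsewhere. For $B$ searches there are at most $3pB$ such vectors, which gives the second case of $R$. If the order is common, so are the groups. For each $\ell$ we then multiply the columns of $A$ in $J_\ell$ by a matrix with at most $h$ rows and $3B$ columns, which gives the first case. □

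The searches within one job depend on each other. Different jobs are independent, however, and line 5 keeps every job short. This is what allows them to share their refreshes.

**Theorem 3.** *Suppose that (W) holds and that a record can be computed from scratch in time $T\ge n^2$. Then Algorithm 1 runs in time*

$$O\Big(\Big(\frac{nT}{g}+\frac{n^3}{p}+g\,p^2R\log n\Big)\log n\Big).\tag{1}$$

**Proof.** The adjacency matrices of $G$ and of all base graphs are built once, in $O(pn^2)=O(n^3/p)$ time. Consider one iteration. By Theorem 1, line 5 makes at most $m/g$ computations from scratch. The jobs have total gap at most $m$, so they need at most $n$ searches. By Lemma 2 these cost $O(n^3/p)$, not counting refreshes.

Group the jobs by the base of their midpoint. Within each group, collect jobs into a *bundle* until its total gap reaches $g$, and then begin a new bundle. Every bundle has total gap less than $2g$, and all but one bundle per base have total gap at least $g$. So there are at most $n/g+p$ bundles. A bundle executes its jobs one after another. It performs at most $4g$ searches and therefore needs $O(gp\log n)$ refreshes.

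Partition the bundles of each base into as few *teams* of at most $B$ bundles as possible. The total number of teams is at most $(n/g+p)/B+p\le3p$.

A team works in rounds. Each of its bundles runs until it needs a refresh or has finished. Then all pending refreshes are made together, in $O(R)$ time by Lemma 2. After $O(gp\log n)$ rounds the team has finished.

All refreshes of the iteration thus cost $O(gp^2R\log n)$. Multiplying by the number of iterations gives (1). □

## 3. Examples

We now apply Theorem 3 to bipartite graphs and to complete graphs. We use the following results.

* An integral minimum cost flow in a network with $M$ arcs and polynomially bounded integer data can be found deterministically in $M^{1+o(1)}$ time [2].
* A maximum matching in a general graph can be found deterministically in $O(n^{2.5})$ time [15], and with high probability in $n^{2+o(1)}$ time [10, Theorem 1]. See also [16].
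* Let $\omega(\alpha,\beta,\kappa)$ be the exponent of multiplying an $n^\alpha\times n^\beta$ by an $n^\beta\times n^\kappa$ matrix. For $\alpha\ge\beta\ge\kappa>0$, [9, Theorem 1.1], which extends [17], gives

$$\omega(\alpha,\beta,\kappa)\le\begin{cases}\alpha+\beta&\text{if }\kappa\le\frac{\alpha\beta}{\alpha+\beta},\\[2pt] \frac{\alpha+\beta+\kappa}{2}+\frac14\Big(\frac{\alpha\beta}{\kappa}+\frac{\alpha\kappa}{\beta}+\frac{\beta\kappa}{\alpha}\Big)&\text{otherwise.}\end{cases}\tag{2}$$

Bound (2) holds over the rationals. A fixed rational bilinear algorithm, applied recursively after clearing denominators, produces only numbers of $O(\log n)$ bits. So (2) also bounds the exponent of $\mathrm{MM}$.

**Theorem 4.** *For every bipartite graph with a perfect matching, (ALL) can be solved deterministically in $O(n^{2.775})$ time.*

**Proof.** Call $y\in\mathbb Z^V$ *feasible for $t$* if $y_u+y_v\le d_t(uv)$ for all edges $uv$, and call an edge *tight* if equality holds. Feasibility implies $\sum_vy_v\le f(t)$. As auxiliary data, a record for $t$ contains a feasible $y$ with $\sum_vy_v=f(t)$.

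*Records from scratch.* One flow computation gives $S_t$. Form a digraph with an arc $u\to v$ of length $d_t(uv)$ for every edge, where $u$ is the left end. For every $uv\in S_t$ add the arc $v\to u$ of length $-d_t(uv)$. Finally add a root with arcs of length zero to all vertices. Since $S_t$ is optimal, there is no negative cycle. If $\pi$ denotes the distance from the root, then $y=-\pi$ on the left side and $y=\pi$ on the right side is feasible and makes $S_t$ tight.

To find $\pi$, send one unit from the root to every vertex at minimum cost, with all capacities equal to $n$. The optimal cost is $\sum_v\pi_v$, so every arc carrying flow has reduced length zero with respect to $\pi$. Every vertex is reachable along such arcs, and a traversal of them yields $\pi$. Hence $T=n^{2+o(1)}$.

*Jobs.* Let $(a,t,b)$ be a job with gap $\gamma$. Take the vector $y$ from the record for $b$ and the matching $S_a$ from the record for $a$. Since $d_a\ge d_t\ge d_b$, the vector $y$ is feasible for $t$, and

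$$\sum_{uv\in S_a}\big(d_t(uv)-y_u-y_v\big)\le f(a)-f(b)=\gamma .$$

The terms are nonnegative integers, so at most $\gamma$ edges of $S_a$ are not tight. Delete them and call the resulting matching $M$.

While $M$ is not perfect, explore the alternating paths of tight edges that start at exposed left vertices. If an exposed right vertex is reached, augment $M$. This happens at most $\gamma$ times.

Otherwise let $X$ and $Y$ be the sets of reached left and right vertices. Then $|X|>|Y|$, and no tight edge joins $X$ to a vertex outside $Y$. Increase $y$ by one on $X$ and decrease it by one on $Y$. By integrality $y$ stays feasible. The matching $M$ stays tight, because each of its edges has both ends reached or neither. The sum $\sum_vy_v$ increases by at least one. It starts at $f(b)$ and cannot exceed $f(t)\le f(b)+\gamma$, so this case also occurs at most $\gamma$ times.

After at most $2\gamma$ explorations, $M$ and $y$ form a record for $t$. A job changes each entry of $y$ by at most $\gamma$, so all entries remain $O(n\log n)$ in absolute value throughout Algorithm 1.

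*An exploration is a search.* Order the vertices by non-increasing $y$. Put $\lambda_v=v$, and let $x_v=1$ exactly for the unreached right vertices. By feasibility, the tight edges are

* the explicit edges with $y_u+y_v=0$,
* the edges of $G_s$ with $y_u+y_v=0$, and
* the edges of $G$ with $y_u+y_v=1$.

For each reached left vertex $u$, first inspect its explicit edges and follow the tight ones. Then call $\mathrm{Next}(u,G_s)$ as long as it returns a vertex $v$ with $y_u+y_v=0$, marking each such $v$ and its mate, if it has one, as reached. Do the same with $\mathrm{Next}(u,G)$ and the condition $y_u+y_v=1$.

All edges of $G_s$ satisfy $y_u+y_v\le0$, and all edges of $G$ satisfy $y_u+y_v\le1$. A query returns an unreached neighbor with largest $y_v$. So when a query fails, $u$ has no unreached neighbor along a tight edge of that kind. Each left vertex causes at most two failed queries, and each successful query reaches a new vertex. There are thus $O(n)$ queries and updates, which proves (W).

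*Parameters.* Take $p=g=\lceil n^\delta\rceil$ with $\delta=0.2257$, so that $pB=O(n^{1-\delta})$. The first two terms of (1) are $n^{2.7743+o(1)}$. By (2), the exponent of the third is at most

$$3\delta+\omega(1,1,1-\delta)\le 2+2\delta+\frac1{4(1-\delta)}<2.7743 .\qquad\square$$

Theorem 4 needs (2) only for the size of the exponent. With the square exponent $\omega$ and $\delta=(3-\omega)/4$, the same proof gives the exponent $(9+\omega)/4$. This is below $3$ for Strassen's algorithm, and below $2.843$ for the bound of [18].

When no pair is forbidden, all searches can use the same order, which makes refreshes cheaper. The labels then allow us to handle blossoms.

**Theorem 5.** *For the complete bipartite graph $K_{m,m}$, (ALL) can be solved deterministically in $O(n^{2.754})$ time. For the complete graph $K_{2m}$, it can be solved in $O(n^{2.754})$ time with high probability, and in $O(n^{2.876})$ time deterministically.*

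**Proof.** In both graphs every matching extends to a perfect matching in $O(n)$ time. Hence $f(t)=m-\nu(G_t)$, where $\nu$ is the matching number, and a record amounts to a maximum matching of $G_t$.

For a job $(a,t,b)$ with gap $\gamma$, start from the maximum matching of $G_a\subseteq G_t$. It can be augmented at most $\gamma$ times in $G_t$. So $\gamma+1\le2\gamma$ runs of Edmonds' augmenting path procedure suffice. We show that one run is a search.

*Edmonds' procedure.* We recall the facts needed [19], [20, Chapter 9]. Alternating trees are grown from all exposed vertices. A vertex is even, odd or unreached, and the even vertices are partitioned into blossoms, which may be single vertices. Even vertices stay even, odd vertices can only become even, and blossoms only merge.

An edge $uv$ is *open at $u$* if $u$ is even, $v$ is not odd, and $v$ lies outside the blossom of $u$. Processing such an edge makes $v$ odd and its mate even, or puts $u$ and $v$ into one blossom, or ends the run with an augmenting path. Open edges may be processed in any order, and if none is left the matching is maximum. A run processes $O(n)$ open edges. Apart from finding them, it takes $O(n\log n)$ time, including the recovery of the path.

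*Bits and labels.* Use the order $1,\dots,n$. Let $x_v=0$ exactly for the odd vertices. Label each blossom by one of its vertices, and put $\lambda_v=v$ for vertices that are not even. When a blossom is formed, it keeps the label of its largest part. A vertex is then relabeled only when the set containing it at least doubles, so there are $O(n\log n)$ updates. For even $u$, an edge $uv$ is open at $u$ if and only if $x_v=1$ and $\lambda_v\ne\lambda_u$.

*Scanning.* Scan the even vertices one at a time, each once. To scan $u$, go through its explicit edges and process each one that is open at that moment. Then call $\mathrm{Next}(u,G_s)$ and process the edge found, repeating until the query fails. This takes $O(n)$ queries in total, and each explicit edge is inspected at most twice.

Suppose that all even vertices have been scanned without an augmentation and that $uv$ is still open at $u$. At some moment during the scan of $u$ it was not open at $u$. Blossoms never split, so $v$ was odd at that moment. As $v$ is no longer odd, it became even afterwards and was scanned after $u$. At some moment during that scan the edge was not open at $v$, although $u$ was even. So $u$ and $v$ are in the same blossom, a contradiction. This proves (W), with a common order.

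*Parameters.* We have $T=n^{2+o(1)}$ for $K_{m,m}$ by [2], and for $K_{2m}$ by [10]. In the latter case we repeat each call $O(\log n)$ times and keep the largest matching, so that all calls succeed with high probability. Take $p=g=\lceil n^{0.247}\rceil$. The first two terms of (1) are $n^{2.753+o(1)}$. By (2), the exponent of the third is at most

$$4\cdot0.247+\omega(1,\,0.753,\,0.506)\le0.988+1.7648<2.753 .$$

For the deterministic bound on $K_{2m}$, use $T=O(n^{2.5})$, $p=\lceil n^{1/8}\rceil$ and $g=\lceil n^{5/8}\rceil$. Since $\omega(1,\frac78,\frac14)=\frac{15}8$ by (2), all three terms of (1) have exponent at most $23/8<2.876$. □

**Corollary 6.** *Given the edges of any $n$-vertex graph in any order, the matching numbers of all prefixes can be computed in $O(n^{2.754})$ total time with high probability, and in $O(n^{2.876})$ time deterministically. For bipartite graphs the first bound holds deterministically. Within the same bounds one obtains, for any edge costs, a bottleneck matching of every attainable cardinality.*

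**Proof.** Add isolated vertices to make the order even or the two sides equal. Append the missing edges of the complete, or complete bipartite, graph and apply Theorem 5. Then $\nu(G_t)=m-|\{k:j_k>t\}|$. The first prefix containing a matching with $m-k+1$ edges is $G_{j_k}$, and $S_{j_k}\cap G_{j_k}$ is such a matching. □

Corollary 6 shows that the conditional lower bound of [6] for online insertions does not carry over to insertions known in advance.

The construction in [6] does explain why matrix multiplication appears. Given a Boolean $r\times r$ matrix $Z$ and $r$ pairs of vectors, it produces $O(r^2)$ insertions on $O(r)$ vertices whose matching numbers reveal all Boolean products $u_i^{\mathsf T}Zv_i$ [6, Lemma 1]. If $Z$ is an adjacency matrix and $u_i=v_i$ is its $i$th row, these products detect a triangle. So (ALL) is at least as hard as triangle detection, even on $K_{m,m}$. By [21], a truly subcubic combinatorial algorithm for it would give one for Boolean matrix multiplication.

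We close with a small instance. In the assignment problem with cost matrix

$$\begin{pmatrix}1&6&3\\4&2&7\\8&5&-\end{pmatrix}$$

the last pair is forbidden and $c(e_i)=i$. The feasible solutions have the cost sets $\{1,5,7\}$, $\{2,3,8\}$, $\{3,4,5\}$ and $\{6,7,8\}$. Table 1 traces Algorithm 1 for $g=1$.

**Table 1.** The sum problems solved and the intervals kept in each iteration.

| Iteration | From scratch | Jobs | $I$ afterwards |
|---|---|---|---|
| Start | $f(0)=3,\ f(8)=0$ | – | $(0,8]$ |
| 1 | $f(4)=1$ | – | $(0,4],\ (4,8]$ |
| 2 | $f(2)=2$ | $f(6)=0$ | $(0,2],\ (2,4],\ (4,6]$ |
| 3 | – | $f(1)=2,\ f(3)=1,\ f(5)=0$ | $(0,1],\ (2,3],\ (4,5]$ |

The optimal values for $k=1,2,3$ are $5,3,1$. They are attained only by $\{3,4,5\}$, $\{2,3,8\}$ and $\{1,5,7\}$, respectively, so each $k$ needs its own solution. Also $f(2)=2$ although $m-\nu(G_2)=1$. With forbidden pairs, matching numbers therefore do not determine the answer, which is why Theorem 4 uses dual solutions.

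## 4. Future research

We have solved the k-max problem for all $k$ in truly subcubic time on bipartite graphs and on complete graphs. Perfect matchings in non-bipartite graphs with forbidden pairs are not covered. For them, property (W) would require restarting a weighted matching algorithm from inherited blossoms.

It also remains to determine the right exponent. The reduction from triangle detection suggests $n^\omega$ as a barrier, whereas (1) gives the exponent $11/4$ even if $\omega=2$. Finally, one may ask which other feasible sets, such as common bases of two matroids, have a property like (W).
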